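\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Nucleolus of Path Cooperative Games\\ by Cycle Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
A path cooperative game rewards a coalition of edges or vertices for
connecting the source of a network to its sink. Fang, Li, Shan and Sun showed
that its nucleolus can be computed in polynomial time, on directed and
undirected networks, by a reduction to flow games. We give a short direct proof
that uses no linear programming and no result on flow games. A telescoping
identity turns the excesses into sums of arc weights of a small digraph, and
contracting cycles of minimum mean weight in this digraph yields the nucleolus.
The same argument shows that the nucleolus is a multiple of that of the flow
game. For this identity the nucleolus is taken over nonnegative payoff vectors,
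which are the imputations unless some player wins alone.
\end{abstract}

\section{Introduction}

When a group of agents earns a joint profit, the nucleolus
\cite{Schmeidler} divides it so that the least satisfied coalition is as
well off as possible, then the next one, and so on. The definition ranks
exponentially many coalitions, so an efficient algorithm has to exploit the
structure of the game.

This paper concerns \emph{path cooperative games} (PC-games). The players are
the edges or the inner vertices of a network, and a coalition earns one unit if
it connects the source to the sink. Aziz and S{\o}rensen \cite{AS} computed
their least-core, and the nucleolus of the edge game on undirected
series-parallel graphs. Fang, Li, Shan and Sun \cite{FLSS} then obtained the
general theorem: the nucleolus can be computed in polynomial time for edge and
vertex games on all directed and undirected networks. For edge games they
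identify it as the nucleolus of the flow game divided by the maximum flow
value. (This identity needs a convention when a player wins alone; see
Section~\ref{sec:pre}.) Their proof matches the sequential linear programs of
the two games round by round, and then invokes the known algorithms for flow
games.

Much of the work therefore lies in the theory of flow games, which goes back to
Kalai and Zemel \cite{KZ}. For unit capacities the nucleolus was computed by
Deng \emph{et al.}~\cite{DFS}, and by Potters \emph{et al.}~\cite{PRB}, who
allow public arcs if the core is nonempty. Kern and Paulusma \cite{KP} reduced
the path constraints to polynomially many by a combinatorial method. Recently
Lu \emph{et al.}~\cite{LXF} treated public arcs without any assumption on the
core, through the equivalence of separation and optimization. On the side of
path games, Ba\"iou and Barahona \cite{BB} gave a combinatorial algorithm for
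shortest path games, in which the arcs also have costs.

Our contribution is a simpler proof of the theorem of \cite{FLSS}. We construct
one payoff vector and compare it directly with every other one. No sequence of
linear programs is set up, and neither duality nor a separation oracle is used.
One argument covers the four kinds of PC-games together with their flow games,
so the theorem on unit flow games without public arcs comes out as a
by-product. Only three textbook tools are quoted: Menger's theorem, shortest
paths, and minimum cycle means. For $n$ players the algorithm takes $O(n^4)$
arithmetic operations.

The ingredients have clear precedents. Describing the core of a flow game by
potentials and by few path constraints is the theme of \cite{DFS,PRB,KP}. The
principle that a sum of nonnegative excesses is redundant goes back to Huberman
\cite{Huberman}; see also \cite{GGZ}. Liu \emph{et al.}~\cite{LiuXF} use a
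two-way decomposition like our Proposition~\ref{prop:links} for another game.
The contraction procedure is the max-balancing algorithm of Schneider and
Schneider \cite{SS,RSS} with signs reversed, and we prove what we need about
it. What we add is the observation that the nucleolus of a PC-game is one
instance of this balancing problem, with a direct verification.

Section~\ref{sec:pre} contains the definitions and two general lemmas.
Section~\ref{sec:links} expresses the excesses of a PC-game through links
between disjoint paths. Section~\ref{sec:lc} reads off the least-core.
Section~\ref{sec:nuc} computes the nucleolus, without using
Section~\ref{sec:lc}, and then turns to undirected networks.

\section{Preliminaries}\label{sec:pre}

A cooperative game $\Gamma=(N,\gamma)$ has a set $N$ of $n$ players and a value
$\gamma(S)\ge0$ for every coalition $S\subseteq N$, with $\gamma(\emptyset)=0$.
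Write $x(S)=\sum_{i\in S}x_i$. A \emph{payoff vector} is a vector $x\ge0$ with
$x(N)=\gamma(N)$, and the \emph{excess} of $S$ at $x$ is
$e(x,S)=x(S)-\gamma(S)$.

\subsubsection{Core and least-core.}
The \emph{core} ${\cal C}(\Gamma)$ consists of the payoff vectors with no
negative excess. The \emph{least-core} ${\cal LC}(\Gamma)$ consists of those
that maximize $\min_{S\subseteq N}e(x,S)$, and this maximum is the
${\cal LC}$-value.

\subsubsection{Nucleolus.}
The \emph{nucleolus} $\eta(\Gamma)$ is the payoff vector whose list of
excesses, sorted in non-decreasing order, is lexicographically largest. We
shall recognize it by a standard observation. Let $a\ne b$ be real vectors with
the same finite index set. We say that $a$ \emph{beats} $b$ if
\[
\min\{a_j: a_j\ne b_j\}>\min\{b_j: a_j\ne b_j\}.
\]

\begin{lemma}\label{lem:beat}
If $a$ beats $b$, then $a$ is lexicographically larger than $b$ after both are
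sorted in non-decreasing order.
\end{lemma}

\begin{proof}
Let $\beta$ be the minimum on the right. The two vectors have the same entries
below $\beta$, and $b$ has more entries equal to $\beta$.\qed
\end{proof}

\subsubsection{Imputations.}
An \emph{imputation} is a payoff vector with $x_i\ge\gamma(\{i\})$ for all $i$.
The definitions in \cite{FLSS} range over imputations, whereas the linear
programs for PC-games there range over all payoff vectors, as our definitions
do. In a PC-game the two sets coincide unless some player wins alone. In that
case there is at most one imputation, namely the one paying that player
everything, so computing over imputations is trivial. Thus our polynomial-time
results hold under both conventions, provided in the case of imputations that
one exists.

The scaling formulas do need our convention in this exceptional case. For an
edge from source to sink in parallel with a path of two edges, the only
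imputation is $(1,0,0)$, while the flow game has nucleolus
$(1,\frac12,\frac12)$.

\subsubsection{Reweighting.}
Let $H$ be a strongly connected digraph with $h$ nodes and $m$ arcs, where
loops and parallel arcs are allowed. To \emph{reweight} arc weights $\sigma$ by
a real function $p$ on the nodes is to replace the weight of each arc $a$ by
\[
\sigma(a)+p(\mbox{tail of }a)-p(\mbox{head of }a).
\]
This preserves the weight of every directed cycle. Recall that $O(hm)$
arithmetic operations suffice to find the least mean weight of a directed cycle
\cite{Karp}, and also to find the distances from a node when no cycle is
negative (Bellman--Ford; see \cite{Schrijver}). The algorithm in the next lemma
is that of \cite{SS}.

\begin{lemma}\label{lem:balance}
Any arc weights $\sigma_0$ on $H$ with values in $\{0,1\}$ have a reweighting
$\sigma\ge0$ that beats every other reweighting of $\sigma_0$. It can be found
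with $O(h^2m)$ arithmetic operations on numbers of $O(h)$ bits.
\end{lemma}

\begin{proof}
Start with $\sigma=\sigma_0$ and $H_1=H$. While $H_k$ has more than one node,
perform the following round, ignoring loops.
\begin{enumerate}
\item Compute the least mean weight $\mu_k$ of a directed cycle of $H_k$.
\item The weights $\sigma-\mu_k$ have no negative cycle. Reweight $\sigma$ by
the distances, under these weights, from any one node. By the triangle
inequality, every non-loop arc now has weight at least $\mu_k$.
\item The cycles of mean $\mu_k$ now consist of arcs of weight exactly $\mu_k$.
Find a directed cycle $C_k$ among these arcs and merge its nodes, keeping all
arcs. This gives $H_{k+1}$.
\end{enumerate}
A node of $H_k$ is a set of nodes of $H$. So each round is a reweighting on
$H$, and it leaves the loops of $H_k$ unchanged. Step~2 gives
$0\le\mu_1\le\mu_2\le\cdots$. Hence the weights stay nonnegative, and the final
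weights satisfy, for every round $k$,
\[
\sigma=\mu_k\ \mbox{on $C_k$},\qquad
\sigma\ge\mu_k\ \mbox{on all non-loop arcs of $H_k$}.
\]

Any other reweighting $\tau$ arises from $\sigma$ by a nonconstant function
$q$. Take the last $k$ such that $q$ is constant within each node of $H_k$.
Then $\tau=\sigma$ on the loops of $H_k$, so $\sigma\ge\mu_k$ wherever the two
differ. By the choice of $k$, the function $q$ is not constant around $C_k$, so
it increases along some arc $a$ of $C_k$. There $\tau(a)<\sigma(a)=\mu_k$. Thus
$\sigma$ beats $\tau$.

There are fewer than $h$ rounds of $O(hm)$ operations each. The weights stay in
$[0,h]$, since every arc of $H$ lies on a cycle of weight at most $h$. Round
$k$ multiplies a common denominator by $|C_k|\le2^{|C_k|-1}$, and
$\sum_k(|C_k|-1)=h-1$. So $O(h)$ bits suffice.\qed
\end{proof}

\section{Path Cooperative Game and Its Links}\label{sec:links}

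Let $D=(V,E;s,t)$ be a network with source $s$ and sink $t$. It is directed
until the last part of Section~\ref{sec:nuc}.

\begin{definition}
The \emph{edge path cooperative game} (EPC-game) on $D$ has player set $N=E$,
and the \emph{vertex path cooperative game} (VPC-game) has player set
$N=V\setminus\{s,t\}$. In both, $S$ \emph{wins} and $\gamma(S)=1$ if $S$
contains all the players of some $(s,t)$-path. Otherwise $S$ \emph{loses} and
$\gamma(S)=0$.
\end{definition}

As in any simple game, $N$ is assumed to win and $\emptyset$ to lose. We
identify a path with its set of players.

\begin{definition}
In the \emph{flow game} $\Gamma^*=(N,\gamma^*)$ of a PC-game $\Gamma$, the
value $\gamma^*(S)$ is the largest number of disjoint winning subsets of $S$.
We put $f=\gamma^*(N)\ge1$.
\end{definition}

Thus $\gamma^*(S)$ is the maximum flow available to $S$ when every player has
capacity one. Note that $\Gamma^*$ depends only on $\Gamma$, and not on the
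network representing it.

Every EPC-game is a VPC-game. Indeed, take the vertex set $E\cup\{s,t\}$, with
an arc $(e,e')$ when $e$ ends where $e'$ starts, an arc $(s,e)$ when $e$ leaves
$s$, and an arc $(e,t)$ when $e$ enters $t$. A coalition wins in this VPC-game
exactly when it contains an $(s,t)$-walk of $D$, and hence an $(s,t)$-path. So
in all proofs we may assume that $\Gamma$ is a VPC-game.

To treat $\Gamma$ and $\Gamma^*$ together, let $w$ denote either of the two set
functions
\[
\gamma^*\qquad\mbox{and}\qquad\bar\gamma=f\gamma-(f-1).
\]
Both equal $\gamma$ when $f=1$, and both satisfy
\begin{equation}\label{eq:w}
w(S)\le\gamma^*(S)\ \mbox{for all }S,\qquad w(S)\ge1\ \mbox{for winning }S.
\end{equation}
Put $e_w(z,S)=z(S)-w(S)$ and $\Delta=\{z\ge0:z(N)=f\}$. For $w=\gamma^*$ these
are the excesses and payoff vectors of $\Gamma^*$. For $w=\bar\gamma$ they are
those of $\Gamma$ on a new scale, because
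\begin{equation}\label{eq:scale}
e_{\bar\gamma}(fx,S)=f\,e(x,S)+f-1 .
\end{equation}

By Menger's theorem there are $f$ disjoint $(s,t)$-paths $P_1,\dots,P_f$ and a
\emph{minimum cut}, that is, a set of $f$ players meeting every winning
coalition. Augmenting paths find both in $O(n^3)$ steps \cite{Schrijver}. Let
$F=P_1\cup\dots\cup P_f$ and
\[
L=\{z\in\mathbb R^N:\ z(P_i)=1\mbox{ for all }i,\ \ z_v=0\mbox{ for all }
v\notin F\}.
\]
The indicator vector $z^0$ of the cut lies in $L$ and satisfies
$z^0(S)\ge\gamma^*(S)$ for all $S$. Also, since the $f$ paths are disjoint,
\begin{equation}\label{eq:off}
\mbox{every $y\in\Delta\setminus L$ has $y(P_i)<1$ for some $i$.}
\end{equation}

For $v\in P_i$, let $A_v$ consist of the players of $P_i$ up to $v$, and $B_v$
of those from $v$ on, both including $v$. Put $A_s=B_t=\emptyset$.

\begin{definition}
A pair $(u,v)$ with $u\in F\cup\{s\}$ and $v\in F\cup\{t\}$ is a \emph{link} if
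$u=v$, or if $D$ has a $(u,v)$-path whose inner vertices, if any, all lie in
$N\setminus F$. Its \emph{slack} at $z\in L$ is
\[
\sigma_z(u,v)=z(A_u)+z(B_v)-1 .
\]
\end{definition}

There are $O(n^2)$ links, and one graph search from each $u$ finds them. The
slacks determine $z$, since $\sigma_z(v,v)=z_v$ for $v\in F$.

\begin{proposition}\label{prop:links}
For either choice of $w$, as functions of $z\in L$,
\begin{enumerate}
\item[(a)] every excess $e_w(z,S)$ is a sum of slacks plus a nonnegative
constant;
\item[(b)] every slack is an excess $e_w(z,W)$ plus a nonnegative constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let an $(s,t)$-path $Q$ meet $F$ in $v_1,\dots,v_r$, in this order, and put
$v_0=s$ and $v_{r+1}=t$. Each pair $(v_j,v_{j+1})$ is a link, and
\[
\sum_{j=0}^{r}\sigma_z(v_j,v_{j+1})
=\sum_{j=1}^{r}\bigl(z(A_{v_j})+z(B_{v_j})-1\bigr)-1=z(Q)-1 .
\]
Now split $S$ into $\gamma^*(S)$ disjoint paths and a remainder $R$. Then
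$e_w(z,S)$ is the sum of the terms $z(Q)-1$ for these paths, the slacks
$\sigma_z(v,v)$ for $v\in R\cap F$, and the constant $\gamma^*(S)-w(S)$, which
is nonnegative by \eqref{eq:w}.

(b) Let $(u,v)$ be a link. By \eqref{eq:w}, it suffices to find a winning $W$
with $\sigma_z(u,v)=z(W)-1$. If $A_u$ and $B_v$ are disjoint, take
$W=A_u\cup B_v\cup(N\setminus F)$. Otherwise $A_u\cup B_v=P_i$ for some $i$,
and so $\sigma_z(u,v)=z(T)$ with $T=A_u\cap B_v$. If $f\ge2$, take
$W=T\cup P_j$ with $j\ne i$. If $f=1$, then $w=\gamma$, and
$z(T)=e_w(z,T)+\gamma(T)$ already has the required form.\qed
\end{proof}

In particular, for $z\in L$, all excesses are nonnegative if and only if all
slacks are. This applies to $z^0$, whose slacks therefore lie in $\{0,1\}$.

\section{Least-core of PC-Games}\label{sec:lc}

The links give the description of the least-core found in \cite{AS,FLSS}.

\begin{theorem}\label{thm:lc}
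Let $\Gamma$ be an EPC-game or a VPC-game on a directed network. Taken over all
payoff vectors, its ${\cal LC}$-value is $1/f-1$, and
\[
f\cdot{\cal LC}(\Gamma)={\cal C}(\Gamma^*)=\{z\in L:\sigma_z\ge0\}.
\]
This set is the convex hull of the indicator vectors of the minimum cuts.
\end{theorem}

\begin{proof}
Call the set on the right $K$. It contains $z^0$. By \eqref{eq:off} and
Proposition~\ref{prop:links}, for either $w$ it consists of the $z\in\Delta$
with $\min_S e_w(z,S)\ge0$. This minimum is never positive, as some $P_i$ has
$z(P_i)\le1$. Together with \eqref{eq:scale}, this gives the value and both
equalities.

Like $z^0$, the indicator vector of any minimum cut lies in $K$. For the
converse we use the usual threshold rounding. Given $z\in K$ and
$\lambda\in(0,1]$, select on each $P_i$ the first player $v$ with
$z(A_v)\ge\lambda$. The selected set meets $A_u$ if $\lambda\le z(A_u)$, and it
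meets $B_v$ if $\lambda>1-z(B_v)$. For every link $(u,v)$ one of these holds,
because $\sigma_z(u,v)\ge0$. So the indicator vector of the selected set lies
in $K={\cal C}(\Gamma^*)$, and the set is a minimum cut. For uniformly random
$\lambda$, player $v$ is selected with probability $z_v$.\qed
\end{proof}

This description has $O(n^2)$ constraints. Hence the ${\cal LC}$-value, a point
of the least-core, and membership in the least-core can all be determined in
polynomial time.

\section{Nucleolus of PC-Games}\label{sec:nuc}

We first arrange the links into a digraph $H$. Its nodes are the arcs of the
paths $P_1,\dots,P_f$, with all first and last arcs merged into one node $o$.
For $v\in F$, let $v^-$ and $v^+$ be the nodes just before and just after $v$
on its path, and put $s^+=t^-=o$. Each link $(u,v)$ becomes an arc of $H$ from
$u^+$ to $v^-$. The links $(v,v)$ with $v\in P_i$ form a directed cycle through
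$o$, and these $f$ cycles cover all nodes. So $H$ is strongly connected, with
at most $n$ nodes and $O(n^2)$ arcs.

\begin{proposition}\label{prop:reweight}
The vectors $\sigma_z$ with $z\in L$ are exactly the reweightings of
$\sigma_{z^0}$ on $H$.
\end{proposition}

\begin{proof}
Adding a constant to $p$ does not affect a reweighting, so assume $p(o)=0$. The
formula
\[
z_v=z^0_v+p(v^+)-p(v^-)\qquad(v\in F)
\]
gives a bijection from these functions $p$ to $L$, with inverse
$p(v^+)=z(A_v)-z^0(A_v)$. Summing it over $A_u$ and over $B_v$ gives
$\sigma_z(u,v)=\sigma_{z^0}(u,v)+p(u^+)-p(v^-)$.\qed
\end{proof}

\begin{theorem}\label{thm:nuc}
Let $\Gamma$ be an EPC-game or a VPC-game with $n$ players on a directed
network. Taken over all payoff vectors, the nucleoli satisfy
\[
\eta(\Gamma)=\eta(\Gamma^*)/f .
\]
Once the network is read, both can be computed with $O(n^4)$ arithmetic
operations on numbers of $O(n)$ bits.
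\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:balance} to $H$ and $\sigma_{z^0}$. By
Proposition~\ref{prop:reweight}, the result is $\sigma_z$ for some $z\in L$,
and we read off $z_v=\sigma_z(v,v)$ for $v\in F$. This takes the stated time.
Since $\sigma_z\ge0$, the vector $z$ lies in $\Delta$ and has no negative
excess.

Fix either $w$, and let $y\in\Delta$ with $y\ne z$. We claim that
$e_w(z,\cdot)$ beats $e_w(y,\cdot)$. If $y\notin L$, then $y$ has a negative
excess by \eqref{eq:off}, and the claim follows.

If $y\in L$, then $\sigma_z$ beats $\sigma_y$. Call a slack or an excess
\emph{changed} if its values at $y$ and $z$ differ, and let $\mu$ be the least
value at $z$ of a changed slack. By Proposition~\ref{prop:links}(a), a changed
excess has a changed slack among its summands, all of which are nonnegative at
$z$. So every changed excess is at least $\mu$ at $z$. On the other hand, some
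changed slack is less than $\mu$ at $y$. By Proposition~\ref{prop:links}(b), so
is some changed excess. This proves the claim.

By Lemma~\ref{lem:beat}, $z$ is the unique vector in $\Delta$ whose sorted
excesses are lexicographically largest. For $w=\gamma^*$ this says that
$z=\eta(\Gamma^*)$. For $w=\bar\gamma$ it says, by \eqref{eq:scale}, that
$z/f=\eta(\Gamma)$.\qed
\end{proof}

Since $z$ lies in the core of $\Gamma^*$, it is an imputation of $\Gamma^*$. So
it is the nucleolus of the flow game under both conventions.

\medskip
\noindent{\it Remark.} Consider the EPC-game with edges $a=(s,u)$, $b=(u,t)$,
$c=(s,v)$, $d=(v,t)$ and $g=(u,v)$. Here $P_1=\{a,b\}$ and $P_2=\{c,d\}$. The
links $(b,b)$, $(a,d)$, $(c,c)$ form a cycle of mean $\frac13$ through all
three nodes of $H$, and one round gives
$\eta(\Gamma)=(\frac13,\frac16,\frac16,\frac13,0)$. Lexicographic maximization
of the excesses of paths and single edges alone would give
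$(\frac12,0,0,\frac12,0)$. So the step in the proof of
\cite[Proposition~4]{FLSS} that discards all other coalitions cannot be taken
literally. In our proof the missing coalitions are the sets $T\cup P_j$ of
Proposition~\ref{prop:links}(b).

\subsubsection{PC-games on undirected networks.}
These games are already covered. Replacing each edge by two opposite arcs does
not change a VPC-game. For an EPC-game, take the vertex set $E\cup\{s,t\}$,
with arcs in both directions between edges that share an end, an arc $(s,e)$
for each edge $e$ at $s$, and an arc $(e,t)$ for each edge $e$ at $t$. A set of
edges wins in this VPC-game exactly when it contains a connected subgraph of
$D$ through $s$ and $t$, and hence an $(s,t)$-path. In both cases we have a
VPC-game on a directed network with the same players and the same
characteristic function. With the discussion of imputations in
Section~\ref{sec:pre}, this proves the full theorem.

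\begin{theorem}
Theorems~\ref{thm:lc} and~\ref{thm:nuc} also hold on undirected networks. For
every EPC-game and VPC-game, directed or undirected, the least-core and the
nucleolus can be computed in polynomial time. This is true over all payoff
vectors, and over imputations whenever an imputation exists.
\end{theorem}

\end{document}
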